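# Optimal estimation of the Bayes error with several corrupted soft labels per instance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error of a binary task can be estimated without seeing the instances, provided that each instance carries a hard label and a soft label that ranks it correctly. We ask what is possible when there are $d$ soft labels per instance and none of them need be correctly ordered. We assume only that the annotators are right when they are unanimous and that their joint law is bounded by a constant multiple of the product of its marginals. We determine the minimax error from $n$ instances up to constant factors. It is $n^{-1/2}$ for $d\le 2$ and $(n\log^{d-1}n)^{-1/d}$ for $d\ge3$. Isotonic calibration attains this rate if and only if $d=1$. For $d\ge3$, the Bayes error can be estimated faster than any trained classifier can approach it. Our main tool is a polynomial approximation whose errors telescope along chains of the partial order. It requires no smoothness, no knowledge of the distribution of the soft labels, and no lower bound on their density.

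## 1 Introduction

The Bayes error tells us how much of a classifier's error is unavoidable. Ishida et al. (2023) estimated it from clean soft labels, that is, from the posterior class probabilities of the sampled instances. Ushio et al. (2025) allowed the soft labels to be distorted by an unknown increasing function. They showed that isotonic calibration against one hard label per instance then gives an error of order at most $n^{-1/3}$. Both methods are instance-free.

These guarantees concern one soft label per instance, but data often come with several. In the peer-review experiment of Ushio et al. (2025), each submission has several scores, which are merged into a weighted average before calibration. A panel of doctors or language models poses the same problem. Each annotator may notice different evidence and report it on a private scale, so neither an individual score nor the average need rank the instances correctly.

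It is less demanding to trust the annotators only when they agree: if all of them score $x'$ at least as high as $x$, then $x'$ is at least as likely to be positive. This replaces the total order of the previous work by a partial order, on which isotonic calibration is still well defined. How accurately can the Bayes error then be estimated, and is calibration still the right way to do it?

**Contribution of this paper** We answer both questions for every fixed number $d$ of annotators.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Minimax error | $\asymp n^{-1/2}$ | $\asymp n^{-1/2}$ | $\asymp(n\log^{d-1}n)^{-1/d}$ |
| Isotonic calibration | $\asymp n^{-1/2}$ | $\gtrsim n^{-1/2}\log^{3/4}n$ | $\gtrsim n^{-1/d}$ |

The first row is our main result. The second follows from classical facts and is included for comparison.

The main difficulty is the case $d\ge3$. Existing empirical process bounds give $n^{-1/d}$ (Han, 2021), and this rate cannot be improved by training a better classifier and testing it. We instead estimate the benefit of splitting each box of a dyadic partition, down to boxes so small that most contain no data. For nonsmooth functionals, polynomial approximation commonly replaces $n$ by $n\log n$ in the plug-in rate (Jiao et al., 2018). Here it replaces $n$ by $n\log^{d-1}n$, and we prove that this is the exact gain. Related work is discussed in Appendix A.

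## 2 Limits of estimation from several soft labels

### 2.1 Preliminaries

**Formulation and notations** Let $(x,y)$ be an instance and its label in $\{0,1\}$, and let $\eta(x)=\mathbb P(y=1\mid x)$. The Bayes error is
$$\mathrm{Err}^*=\mathbb E\min\{\eta,1-\eta\}=\tfrac12\bigl(1-\mathbb E|2\eta-1|\bigr).$$
Each instance has a vector $s=s(x)=(s^1,\dots,s^d)\in[0,1]^d$ of corrupted soft labels. We observe i.i.d. pairs $(s_1,y_1),\dots,(s_n,y_n)$. For $B\ge1$, let $\mathcal P_d(B)$ be the set of distributions that satisfy the following two conditions.

**Assumption 1 (Unanimity).** We have $\eta(x)=g(s(x))$ almost surely, for an unknown measurable $g:[0,1]^d\to[0,1]$ that is non-decreasing in each coordinate.

**Assumption 2 (Bounded dependence).** The law of $s$ has a density at most $B$ with respect to the product of its marginals.

The marginals are unknown and may be discrete. For $d=1$, Assumption 2 is vacuous, and Assumption 1 holds whenever $s$ is a strictly increasing function of $\eta$.

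The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d$ and $B$. Throughout, $n$ is sufficiently large in terms of $d$ and $B$.

**Example 1 (Complementary evidence).** Suppose that $x$ consists of $d$ views that are independent given $y$. Annotator $j$ reports $s^j=f_j(\eta_j)$, where $\eta_j\in(0,1)$ is the posterior given view $j$ and $f_j$ is an unknown increasing bijection of $(0,1)$. Then $\operatorname{logit}\eta$ equals $\sum_j\operatorname{logit}\eta_j$ plus a constant, so Assumption 1 holds. Assumption 2 holds with $B=\mathbb P(y=1)^{1-d}+\mathbb P(y=0)^{1-d}$. Our results do not require this conditional independence.

**Example 2 (Averaging is not enough).** Let $s$ be uniform on $[0,1]^2$ and $\eta=\mathbb 1[s^1>1/2]$. The Bayes error is $0$, but the best classifier based on $s^1+s^2$ has error $1/4$.

Some restriction on dependence is necessary. If $s=(u,1-u)$ with $u$ uniform, then Assumption 1 places no constraint on $\eta$ as a function of $u$. A sample of size $n$ cannot reliably distinguish $\eta\equiv1/2$ from an $\eta$ that takes independent random values in $\{0,1\}$ on $n^3$ equal intervals.

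**Isotonic calibration** Let $\widehat\eta$ minimize $\sum_i(y_i-\widehat\eta_i)^2$ subject to $\widehat\eta_i\le\widehat\eta_{i'}$ whenever $s_i\le s_{i'}$ coordinatewise. The direct extension of the estimator of Ushio et al. (2025) is
$$\widehat{\mathrm{Err}}{}^{\,\mathrm{iso}}=\frac1n\sum_{i=1}^n\min\{\widehat\eta_i,1-\widehat\eta_i\}.$$

### 2.2 Main results

**The minimax rate** The lower bound in the next theorem is proved in Appendix B. The estimators that attain it are described in Section 3.

**Theorem 1.** *For every $d\ge1$ and $B\ge1$,*
$$\inf_{\widehat{\mathrm{Err}}}\ \sup_{\mathcal P_d(B)}\ \mathbb E\bigl|\widehat{\mathrm{Err}}-\mathrm{Err}^*\bigr|\asymp
\begin{cases}n^{-1/2}&\text{if }d\le2,\\ (n\log^{d-1}n)^{-1/d}&\text{if }d\ge3.\end{cases}$$
*The upper bound is attained by estimators that use the soft labels only through each annotator's ranking. The lower bound holds even if $s$ is known to be uniform.*

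**Comparison with calibration and with learning** Two obvious approaches are to calibrate, or to train a classifier and report its test error. Neither is optimal for $d\ge3$.

**Proposition 2.**

1. *For $d=1$, we have $\sup_{\mathcal P_1(B)}\mathbb E|\widehat{\mathrm{Err}}{}^{\,\mathrm{iso}}-\mathrm{Err}^*|\lesssim n^{-1/2}$.*
2. *If $s$ is uniform and $\eta\equiv1/2$, then $\mathrm{Err}^*-\mathbb E\,\widehat{\mathrm{Err}}{}^{\,\mathrm{iso}}$ is $\gtrsim n^{-1/2}\log^{3/4}n$ for $d=2$, and $\gtrsim n^{-1/d}$ for $d\ge3$.*
3. *For $d\ge3$, every learning algorithm has expected excess error $\gtrsim n^{-1/d}$ on some distribution in $\mathcal P_d(1)$.*

## 3 Rate-optimal estimation

The proofs for this section are in Appendix C.

### 3.1 Preliminaries

**Reduction to a grid** We first remove the annotators' private scales. Fix a power of two $k\in[2,\sqrt n]$, put $b=\lfloor n/(3k)\rfloor$, and break ties between scores with independent uniform variables.

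Using the first $bk-1$ observations, cut each axis at the order statistics of ranks $b,2b,\dots,(k-1)b$. Each remaining observation then has a cell index $\iota\in\{0,\dots,k-1\}^d$. Replace its soft labels by an independent uniform point $z$ of the cell $(\iota+[0,1)^d)/k$.

Conditionally on the cuts, let $\mu$ be the law of $z$, and set
$$\theta(z)=\mathbb E[2y-1\mid z],\qquad V=\int|\theta|\,d\mu,\qquad A=2^dB.$$
The function $\theta$ is constant on cells.

**Lemma 3.** *With probability $1-O(1/n)$ over the cuts, the following hold for a version of $\theta$.*

1. *The density of $\mu$ is at most $A$.*
2. *We have $\theta(z)\le\theta(z')$ whenever the cell index of $z'$ exceeds that of $z$ in every coordinate.*
3. *We have $|\mathrm{Err}^*-(1-V)/2|\le dA/k$.*

From now on, we condition on this event.

### 3.2 Proposed method

**Three or more soft labels** Put $L=\log n$ and choose $k\asymp(nL^{d-1})^{1/d}$. Starting from $[0,1)^d$, halve all boxes along coordinates $1,\dots,d,1,\dots$ in turn. Let $\mathcal Q_\ell$ be the partition after $\ell$ steps. We reach the cells at step $\ell_*=d\log_2k$.

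Let $\beta_\ell=A2^{-\ell}$. For $Q\in\mathcal Q_\ell$ with halves $Q',Q''$, define
$$w_Q=\beta_\ell^{-1}\bigl(p_1(Q'),\,p_0(Q'),\,p_1(Q''),\,p_0(Q'')\bigr),\qquad p_j(Q)=\mathbb P(z\in Q,\ y=j).$$
This vector lies in $\mathcal T=\{w\in[0,1]^4:w_1+w_2\le\frac12,\ w_3+w_4\le\frac12\}$. For $w\in[0,1]^4$, write
$$m_1=w_1+w_2,\quad m_2=w_3+w_4,\quad a_1=w_1-w_2,\quad a_2=w_3-w_4,$$
and put $\theta_i=a_i/m_i$ when $m_i>0$. The benefit of a split is measured by
$$\Delta(w)=|a_1|+|a_2|-|a_1+a_2|.$$
Summing over the tree gives
$$V=|\mathbb E[2y-1]|+\sum_{\ell<\ell_*}\beta_\ell\sum_{Q\in\mathcal Q_\ell}\Delta(w_Q).\tag{1}$$

We will replace $\Delta$ by a polynomial and estimate that polynomial without bias. A uniform approximation is not sufficient, because its error would be paid in every box. The next lemma provides the additional property we need.

**Lemma 4.** *There is an absolute constant $C$ such that, for each integer $D\ge1$, some polynomial $G_D$ of total degree at most $8D$ satisfies the following.*

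1. *We have $|G_D-\Delta|\le C/D$ on $[0,1]^4$, and $G_D=\Delta=0$ when $m_1m_2=0$.*
2. *If $w\in\mathcal T$, $m_1m_2>0$ and $\theta_1\theta_2\ge0$, then $\Delta(w)=0$ and*
$$|G_D(w)|\le\frac{C\,|\theta_1-\theta_2|}{(1+D|\theta_1|)(1+D|\theta_2|)}=C\left|\int_{\theta_1}^{\theta_2}\frac{dt}{(1+D|t|)^2}\right|.$$

Along a diagonal chain of boxes, the intervals between $\theta_1$ and $\theta_2$ do not overlap. The approximation error of an entire chain is therefore $O(1/D)$, the same as that of a single box.

Our estimator proceeds as follows.

1. Put $n'=n/4$ and take a $\mathrm{Poisson}(n')$ number of the remaining observations. If there are too few, output $0$.
2. Put $\lambda_\ell=n'\beta_\ell$. For a sufficiently small absolute constant $c_0>0$, choose
$$D_\ell=\begin{cases}\lceil c_0\sqrt{\lambda_\ell L}\,\rceil&\text{if }\lambda_\ell\ge L,\\ \lceil c_0L/\log(eL/\lambda_\ell)\rceil&\text{if }\lambda_\ell<L.\end{cases}$$
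3. For $Q\in\mathcal Q_\ell$, let $X_1,\dots,X_4$ be the counts corresponding to the entries of $w_Q$. Obtain $\widehat G_Q$ from $G_{D_\ell}$ by replacing each monomial $\prod_iw_i^{\alpha_i}$ with $\prod_i\lambda_\ell^{-\alpha_i}X_i(X_i-1)\cdots(X_i-\alpha_i+1)$.
4. Compute
$$\widehat V=\frac1{n'}\Bigl|\sum_i(2y_i-1)\Bigr|+\sum_{\ell<\ell_*}\beta_\ell\sum_{Q\in\mathcal Q_\ell}\widehat G_Q,$$
clip it to $[0,1]$, and output $(1-\widehat V)/2$.

**Two soft labels** In the plane, our bounds for the levels of (1) no longer decay geometrically. We use a different method, which selects a scale locally. Let $k$ be the largest power of two with $k^2\le n/3$, and take $k^2$ of the remaining observations for training.

Call $z^1$ the *height* of $z=(z^1,z^2)$. For each dyadic interval $I\subseteq[0,1)$ of length at least $1/k$, define
$$S_I=\{z\in[0,1)^2:(z^1-z^2+1)/2\in I\},\qquad N_I=(k|I|)^2,\qquad\sigma_I=\frac1{k|I|}.$$
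For a point $z$ in the diagonal strip $S_I$, we form two averages of $2y_i-1$.

- $Y_I^-(z)$ uses the $N_I$ highest training points of $S_I$ with height at most $z^1-3|I|$. It is $-1$ if there are too few.
- $Y_I^+(z)$ uses the $N_I$ lowest training points of $S_I$ with height at least $z^1+3|I|$. It is $+1$ if there are too few.

Taking minima over the strips that contain $z$, set
$$\kappa_1(z)=\min_I\max\{\sigma_I,-Y_I^-(z)\},\qquad\kappa_0(z)=\min_I\max\{\sigma_I,Y_I^+(z)\}.$$
These quantities estimate how much could be lost by predicting $1$ and $0$, respectively. Let $\widehat h(z)=\mathbb 1[\kappa_1(z)\le\kappa_0(z)]$. We output the error rate of $\widehat h$ on the unused observations, of which there are at least $n/3$.

### 3.3 Theoretical guarantees

**Theorem 5.** *For $d\ge3$, the first estimator satisfies $\mathbb E|\widehat{\mathrm{Err}}-\mathrm{Err}^*|\lesssim(n\log^{d-1}n)^{-1/d}$ uniformly over $\mathcal P_d(B)$.*

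**Theorem 6.** *For $d=2$, the second estimator satisfies $\mathbb E|\widehat{\mathrm{Err}}-\mathrm{Err}^*|\lesssim n^{-1/2}$ uniformly over $\mathcal P_2(B)$.*

Assumption 2 is used only in Lemma 3. It can be replaced by the condition that $s$ itself has a Lebesgue density at most $B$, in which case we use the regular grid instead of ranks. This covers, for example, any nondegenerate logit-normal vector of soft labels.

## 4 Conclusion and discussion

We determined the minimax rate for estimating the Bayes error when several annotators are trusted only where they agree. A second annotator leaves the parametric rate intact. From the third onward, the rate is $(n\log^{d-1}n)^{-1/d}$, which is faster than both calibration and learning.

These are results about rates at fixed $d$ and $B$. The estimator for $d\ge3$ needs to know $B$, its constants are large, and we have not evaluated it experimentally. Adaptation to $B$ remains open. Another question is what happens when only the Bayes classifier, rather than the whole posterior, is monotone in the soft labels.

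## A Related work

Soft-label estimation has been extended to multiple classes (Jeong et al., 2023) and to other performance measures (Ushio et al., 2026). The latter work again calibrates a single score. Estimators based on feature vectors can attain the parametric rate, but they assume smooth densities bounded away from zero (Noshad et al., 2019). Our posteriors may jump and our densities may vanish.

Multivariate isotonic regression has mainly been studied as a problem of estimating the function (Chatterjee et al., 2018; Han et al., 2019; Deng and Zhang, 2020). The closest existing guarantees for our functional come from uniform deviations over upper sets. For uniform data, these have order $n^{-1/d}$ when $d\ge3$ (Han, 2021) and $n^{-1/2}\log^{3/4}n$ when $d=2$ (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Theorem 1 improves on both for the Bayes error. Decomposing a grid into diagonal chains is standard in this literature. One-sided averages like those in our planar classifier appear in Müller et al. (2025), and its choice of scale is in the spirit of Lepski's method.

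Polynomial approximation for upper bounds and moment matching for lower bounds come from Lepski et al. (1999) and Cai and Low (2011). Their use with Poisson counts follows Wu and Yang (2016) and Jiao et al. (2018). The last paper is methodologically the closest: it approximates $|p-q|$ to estimate the $L_1$ distance, and hence the Bayes error, on an unordered finite alphabet. The new ingredient here is Lemma 4(2), which lets us use such approximations at all scales while paying once per chain.

## B Supplementary for Section 2

Both proofs use the following construction. Let $x=s$ be uniform, and divide the unit cube into $k^d$ equal cubes. The sum of the $d$ indices of a cube takes at most $dk$ values. Some value is therefore shared by $M\ge k^{d-1}/d$ cubes, which we call the *middle cubes*.

Set $\eta=0$ on cubes with a smaller index sum and $\eta=1$ on cubes with a larger one. Distinct middle cubes are incomparable, so any choice of constants in $[0,1]$ on them gives a distribution in $\mathcal P_d(1)$.

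### B.1 Proof of Proposition 2

We first recall a classical identity (see Robertson et al., 1988). Let $e=y-\widehat\eta$ be the residual vector. Optimality of $\widehat\eta$ gives $\sum_{s_i\in U}e_i\le0$ for every upper set $U$. It also gives $\sum_ie_if(\widehat\eta_i)=0$ for every function $f$, because $\widehat\eta\pm tf(\widehat\eta)$ is feasible for small $t$.

The number of errors of the classifier $\mathbb 1_U$ is thus
$$\sum_i\widehat\eta_i+\sum_{s_i\in U}(1-2\widehat\eta_i)-2\sum_{s_i\in U}e_i\ \ge\ \sum_i\min\{\widehat\eta_i,1-\widehat\eta_i\}.$$
Equality holds for the upper set generated by $\{s_i:\widehat\eta_i>1/2\}$. Hence $\widehat{\mathrm{Err}}{}^{\,\mathrm{iso}}$ is the smallest training error of an upper set.

*Part 1.* For $d=1$, upper sets are half-lines, and one of them is a Bayes classifier. The expected uniform deviation of training errors over this VC class is $O(n^{-1/2})$.

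*Part 2.* When $\eta\equiv1/2$, the identity gives
$$\tfrac12-\mathbb E\,\widehat{\mathrm{Err}}{}^{\,\mathrm{iso}}=\frac1n\,\mathbb E\max_U\sum_{s_i\in U}(2y_i-1).$$

For $d=2$, match as many positive points as possible to distinct negative points above and to their right. By the deficiency form of Hall's theorem, the maximum is the number of unmatched positive points. For $n$ uniform points with independent fair signs, its expectation has order $\sqrt n\log^{3/4}n$ (Shor, 1986; Leighton and Shor, 1989).

For $d\ge3$, take $k=\lceil n^{1/d}\rceil$. Let $U$ consist of the cubes with a larger index sum than the middle cubes, together with the middle cubes whose signed label sum is positive. The former contribute zero in expectation. With probability bounded away from zero, a given middle cube contains exactly one point and that point is positive. The expectation of the maximum is therefore $\gtrsim M\gtrsim n^{1-1/d}$.

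*Part 3.* With the same $k$, give $\eta$ independent fair values in $\{0,1\}$ on the middle cubes. The Bayes error is zero. Each cube is empty with probability $(1-k^{-d})^n\ge1/4$, so every algorithm has average error at least $Mk^{-d}/8\gtrsim n^{-1/d}$. ∎

### B.2 Proof of Theorem 1

The upper bounds are Proposition 2(1) and Theorems 5 and 6. The lower bound $n^{-1/2}$ follows from Le Cam's two-point method applied to $\eta\equiv1/4$ and $\eta\equiv1/4+n^{-1/2}$.

For $d\ge3$, take $k=\lceil(n/L)^{1/d}\rceil$ and $D=\lceil8L\rceil$, where $L=\log n$. We use the following consequence of Bernstein's theorem on approximating $|t|$ (Cai and Low, 2011, Lemma 1). There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ such that
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/D,$$
where $c>0$ is absolute. Under prior $j\in\{0,1\}$, draw $\theta_Q\sim\nu_j$ independently for the middle cubes $Q$, and set $\eta=(1+\theta_Q)/2$ on $Q$.

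A given cube contains more than $D$ sample points with probability at most $(enk^{-d}/D)^D\le n^{-8}$. Suppose that no cube does. Given the sample locations, the likelihood of the labels in each middle cube is then a polynomial of degree at most $D$ in $\theta_Q$. Its integral is the same under both priors. Thus the two laws of the data have total variation distance at most $k^dn^{-8}\le1/2$.

On the other hand, $\mathrm{Err}^*=\frac12k^{-d}\sum_Q(1-|\theta_Q|)$. Its prior means $e_0,e_1$ differ by
$$\Gamma\ge\frac{cMk^{-d}}{2D}\gtrsim\frac1{kL}\asymp(nL^{d-1})^{-1/d}.$$
Its prior standard deviations are at most $k^{-d}\sqrt M=o(\Gamma)$. Every estimator satisfies $\mathbb E_0|\widehat{\mathrm{Err}}-e_0|+\mathbb E_1|\widehat{\mathrm{Err}}-e_1|\ge\Gamma/2$, so its worst-case risk is at least $\Gamma/4-o(\Gamma)$. ∎

## C Supplementary for Section 3

### C.1 Proof of Lemma 3

Let $F_j$ be the distribution function of $s^j$, let $\omega^j$ be the tie-breaking variable, and put
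$$u^j=(1-\omega^j)F_j(s^j-)+\omega^jF_j(s^j).$$
Each $u^j$ is uniform, its sample ranks are the observed ranks, and $s^j=F_j^{-1}(u^j)$ almost surely. Hence $\eta$ is a non-decreasing function of $u$. By Assumption 2, $u$ has a density at most $B$.

On the $u$ scale, each of the $dk$ intervals formed by the cuts has a length distributed as the $b$th smallest of $bk-1$ uniform variables. This length exceeds $2/k$ with probability $\mathbb P(\mathrm{Bin}(bk-1,2/k)<b)\le e^{-cb}$. Since $b\gtrsim\sqrt n$, a union bound shows that all lengths are at most $2/k$ with probability $1-O(1/n)$. Every cell then has mass at most $Ak^{-d}$, which proves part 1.

On a cell of positive mass, $\theta$ is the average of $2\eta-1$ over the corresponding box on the $u$ scale. On a null cell, define it as any value of $2\eta-1$ in that box. Part 2 follows from monotonicity.

Finally, the cells split into at most $dk^{d-1}$ diagonal chains $\{\iota+t(1,\dots,1):t\in\mathbb Z\}$. In each chain, $2\eta-1$ takes both positive and negative values on at most one cell. Only these cells contribute to $\mathbb E|2\eta-1|-V$, so this difference lies in $[0,dA/k]$. ∎

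### C.2 Proof of Lemma 4

In this subsection and the next, $C$ denotes an absolute constant that may change between occurrences.

**Construction** Let $W=a_1m_2-a_2m_1$, which equals $m_1m_2(\theta_1-\theta_2)$ when $m_1m_2>0$. Define
$$\rho=\begin{cases}\Delta/W&\text{if }a_1a_2<0\text{ and }m_1+m_2\ge D^{-2},\\0&\text{otherwise.}\end{cases}$$
When $a_1a_2<0$, we have $\Delta=2\min\{|a_1|,|a_2|\}$ and $|W|=|a_1|m_2+|a_2|m_1$. Otherwise $\Delta=0$. It follows that
$$|\rho|\le\frac2{\max\{m_1+m_2,D^{-2}\}},\qquad|W\rho-\Delta|\le D^{-2},\qquad|\rho|\le\frac{2|\theta_1|}{|a_2|}\ \text{ if }\rho\ne0.\tag{2}$$
The last bound also holds with the indices exchanged.

Let $\xi_1,\dots,\xi_4$ be independent on $[-\pi,\pi]$, with density proportional to the Jackson kernel $(\sin(Dt/2)/\sin(t/2))^6$. This kernel is an even trigonometric polynomial of degree at most $3D$, and $\mathbb E\xi_i^4\le CD^{-4}$ (DeVore and Lorentz, 1993, Chapter 7).

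Write $w(\phi)=(\sin^2\phi_i)_{i\le4}$. The function $\phi\mapsto\mathbb E\rho(w(\phi+\xi))$ is a trigonometric polynomial. In each variable it is even, $\pi$-periodic, and of degree at most $3D$. It therefore equals $R(w(\phi))$ for a polynomial $R$ of total degree at most $6D$. Set
$$G_D=WR.$$
Its degree is at most $8D$, and it vanishes when $m_1m_2=0$.

**Perturbation bounds** Fix $w=w(\phi)$. Primes will denote values at $w'=w(\phi+\xi)$, so that $G_D(w)=W\,\mathbb E\rho'$. Put
$$\delta=D^{-1}+\|\xi\|_2,\qquad r_i=\sqrt{m_i},\qquad r=\sqrt{m_1+m_2}.$$
Then $D\delta\ge1$ and $\mathbb E(D\delta)^4\le C$. With square roots taken entrywise, $\|\sqrt{w'}-\sqrt w\|_2\le\delta$. The triangle and Cauchy–Schwarz inequalities give
$$|r'-r|\le\delta,\qquad|r_i'-r_i|\le\delta,\qquad|a_i'-a_i|\le\delta(r_i+r_i')\le\delta(2r_i+\delta).\tag{3}$$
Combining this with (2), we obtain
$$(r+\delta)^2|\rho'|\le(r'+2\delta)^2|\rho'|\le18(D\delta)^2.\tag{4}$$

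**Part 1** The function $W$ is a homogeneous quartic in $\sqrt w$, and $r,r'\le2$. Hence $|W-W'|\le C\delta\max\{r,r'\}^3\le C\delta(r+\delta)^2$. Also $|\Delta-\Delta'|\le C\delta$ by (3). Using (2) and (4),
$$|W\rho'-\Delta|\le|W-W'||\rho'|+|W'\rho'-\Delta'|+|\Delta'-\Delta|\le C\delta(D\delta)^2.$$
Taking expectations gives $|G_D-\Delta|\le C/D$.

**Part 2** We must show that $(m_1+D|a_1|)(m_2+D|a_2|)\,\mathbb E|\rho'|\le C$. Put $v_i=m_i+|a_i|/\delta$. Since $m_i+D|a_i|\le(D\delta)v_i$, it suffices to prove the pointwise bound
$$v_1v_2|\rho'|\le C(D\delta)^2.\tag{5}$$

Suppose that $\rho'\ne0$. Then $a_1'a_2'<0\le a_1a_2$, so $a_ia_i'\le0$ for some $i$. By symmetry, take $i=1$. By (3),
$$|a_1|+|a_1'|\le\delta(2r_1+\delta).\tag{6}$$
Together with $|a_1|\le r_1^2$, this gives $|a_1|\le3\delta r_1$. Since $r_1\le1$, we get $v_1\le4r_1$. There are now two cases.

If $|a_2|\le6\delta r_2$, then $v_2\le7r_2$, and (5) follows from (4).

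If $|a_2|>6\delta r_2$, then $r_2>6\delta$. Hence $|a_2'|\ge|a_2|/2$ by (3), and $v_2\le2|a_2|/\delta$. The last bound in (2) now gives
$$v_1v_2|\rho'|\le32\,r_1|\theta_1'|/\delta.$$
When $r_1\le2\delta$, this is at most $64$. When $r_1>2\delta$, we have $r_1'\ge r_1/2$, and (6) gives $|\theta_1'|\le12\delta/r_1$. The expression is then at most $384$. This proves (5). ∎

### C.3 Variance of the polynomial estimator

**Lemma 7.** *Let $w\in\mathcal T$, and let $X_i\sim\mathrm{Poisson}(\lambda w_i)$ be independent. Form $\widehat G$ from $G_D$ as in step 3 of the estimator. Then $\mathbb E\widehat G=G_D(w)$ and, for an absolute constant $C_0$,*
$$\operatorname{Var}\widehat G\le\frac{C_0}\lambda\sum_{j=0}^{8D}\frac{(C_0D^2/\lambda)^j}{j!}.$$

*Proof.* Unbiasedness follows from the factorial moments of the Poisson distribution. Expand $G_D$ in its Taylor series at $w$. The unbiased estimators of the centered monomials are products of Charlier polynomials. They are orthogonal, with second moments $\alpha!\,w^\alpha/\lambda^{|\alpha|}$. Hence
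$$\operatorname{Var}\widehat G=\sum_{1\le|\alpha|\le8D}\frac{w^\alpha(\partial^\alpha G_D(w))^2}{\alpha!\,\lambda^{|\alpha|}}.\tag{7}$$

We bound these derivatives through $\gamma(\phi)=G_D(w(\phi))$, a trigonometric polynomial of degree at most $16D$ in each variable. The function $F(\phi)=\Delta(w(\phi))$ is $C$-Lipschitz. Its smoothing $\widetilde F=\mathbb EF(\cdot+\xi)$ is also $C$-Lipschitz, has degree at most $3D$ in each variable, and is within $C/D$ of $F$. Lemma 4(1) thus gives $\|\gamma-\widetilde F\|_\infty\le C/D$. Bernstein's inequality, applied to $\gamma-\widetilde F$, yields $\|\partial_i\gamma\|_\infty\le C$.

A trigonometric polynomial $T$ of degree at most $N$ in each variable satisfies $|T(\phi')|\le\|T\|_\infty e^{N\|\operatorname{Im}\phi'\|_1}$ at complex points. Applying this to $\partial_i\gamma$ and integrating along a segment, we get
$$|\gamma(\phi')-\gamma(\phi)|\le C\|\phi'-\phi\|_1e^{16D\|\phi'-\phi\|_1}\qquad(\phi\in\mathbb R^4,\ \phi'\in\mathbb C^4).\tag{8}$$

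Choose $\phi_i\in[0,\pi/4]$ with $\sin^2\phi_i=w_i$. Given $t\in\mathbb C^4$, choose $\phi_i'$ with real part in $[0,\pi/2]$ such that $\sin^2\phi_i'=w_i+\sqrt{w_i}\,t_i$. The identity $|\sin\zeta|^2=\sin^2(\operatorname{Re}\zeta)+\sinh^2(\operatorname{Im}\zeta)$ implies
$$\sqrt{w_i}\,|t_i|=|\sin(\phi_i'-\phi_i)|\,|\sin(\phi_i'+\phi_i)|\ge\tfrac2\pi|\phi_i'-\phi_i|\sqrt{w_i}.$$
Thus $|\phi_i'-\phi_i|\le2|t_i|$. This also holds if $w_i=0$, since then $\phi_i'=\phi_i=0$. By (8),
$$\bigl|G_D\bigl((w_i+\sqrt{w_i}\,t_i)_{i\le4}\bigr)-G_D(w)\bigr|\le CD^{-1}e^{33D\|t\|_1}.$$

Cauchy's estimate on the circles $|t_i|=\alpha_i/D$, together with $\alpha_i!\le\alpha_i^{\alpha_i}$, now gives
$$w^{\alpha/2}|\partial^\alpha G_D(w)|\le D^{-1}(CD)^{|\alpha|}\qquad(\alpha\ne0).$$
Substitute this into (7) and use $\sum_{|\alpha|=j}1/\alpha!=4^j/j!$. The variance is at most $D^{-2}\sum_{j=1}^{8D}(C_0D^2/\lambda)^j/j!$, which implies the claim. ∎

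### C.4 Proof of Theorem 5

The Poisson sample exceeds the available data with probability $e^{-\Omega(n)}$. Since the output is bounded and clipping only reduces the error, we may analyze the unclipped $\widehat V$ with an unlimited supply of data. At each level, the counts are then independent Poisson variables with means given by the entries of $\lambda_\ell w_Q$.

**Bias** For a box $Q$ whose halves both have positive mass, let $I_Q$ be the open interval between $\theta_1$ and $\theta_2$. These endpoints are the averages of $\theta$ over the two halves. For other boxes, let $I_Q$ be empty. Lemma 4 gives
$$|G_{D_\ell}(w_Q)-\Delta(w_Q)|\lesssim\frac{\mathbb 1[0\in I_Q]}{D_\ell}+\int_{I_Q}\frac{dt}{(1+D_\ell|t|)^2}.$$
By Lemma 3(2), the intervals $I_Q$ are disjoint along each diagonal chain of $\mathcal Q_\ell$. The right-hand side therefore sums to at most $3/D_\ell$ over a chain.

The partition $\mathcal Q_\ell$ has at least $2^{\lfloor\ell/d\rfloor}$ boxes along each axis, and every chain starts at a box with some index equal to zero. There are thus at most $2d\,2^{\ell-\ell/d}$ chains. Writing $\tau_\ell=\lambda_\ell/L$, the bias at level $\ell$ is at most a constant times
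$$\frac{2^{-\ell/d}}{D_\ell}\lesssim(nL^{d-1})^{-1/d}\times\begin{cases}\tau_\ell^{1/d-1/2}&\text{if }\tau_\ell\ge1,\\ \tau_\ell^{1/d}\log(e/\tau_\ell)&\text{if }\tau_\ell<1.\end{cases}$$
The numbers $\tau_\ell$ form a geometric sequence with ratio $1/2$. Because $d\ge3$, the last factor has a bounded sum over $\ell$. The total bias is therefore $\lesssim(nL^{d-1})^{-1/d}$.

**Variance** We have $\lambda_\ell\gtrsim L^{1-d}$ at every level. For large $n$, rounding up in the definition of $D_\ell$ thus costs at most a factor of two.

If $\lambda_\ell\ge L$, the sum in Lemma 7 is at most $\exp(4C_0c_0^2L)$. If $\lambda_\ell<L$, use the inequality $\sum_{j\le N}t^j/j!\le T^Ne^{t/T}$, valid for $t\ge0$ and $T\ge1$. With $T=L/\lambda_\ell$, the sum is at most
$$\exp\bigl(8D_\ell\log(L/\lambda_\ell)+C_0D_\ell^2/L\bigr)\le\exp\bigl((16c_0+4C_0c_0^2)L\bigr).$$
Choose $c_0$ so that $16c_0+4C_0c_0^2\le0.1$. The variance at level $\ell$ is then at most
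$$2^\ell\beta_\ell^2\,C_0n^{0.1}/\lambda_\ell\lesssim n^{-0.9}.$$

Adding standard deviations over the $O(L)$ levels gives $O(Ln^{-0.45})$. The first term of $\widehat V$ has expected error $O(n^{-1/2})$. Both are negligible for $d\ge3$. Finally, Lemma 3 contributes $O(1/k+1/n)$, which is of the required order. ∎

### C.5 Proof of Theorem 6

Lemma 3 gives two facts about every strip.

- **(S1)** If $z,z'\in S_I$ and the height of $z'$ is at least $z^1+3|I|$, then $\theta(z)\le\theta(z')$. Indeed, both coordinates increase by at least $|I|\ge1/k$.
- **(S2)** The part of $S_I$ with heights in an interval of length $t$ has mass at most $2A|I|t$.

The test error of $\widehat h$ has expected deviation $O(n^{-1/2})$ from its true error. By Lemma 3(3), it remains to show that the expected true error exceeds $(1-V)/2$ by $O(1/k)$. The regions $\theta>0$ and $\theta<0$ are symmetric, so it suffices to prove
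$$\int_{\theta>0}e\,d\mu\lesssim\frac1k,\qquad\text{where }e(z)=\theta(z)\,\mathbb P\bigl(\kappa_0(z)\le\kappa_1(z)\bigr).\tag{9}$$

**A pointwise bound** Fix $z$ with $t=\theta(z)>0$, and condition on the training locations. By (S1), each $Y_I^+$ has mean at least $t$. For $a\le t/2$, Hoeffding's inequality gives
$$\mathbb P(\kappa_0\le a)\le\sum_{I:\ z\in S_I,\ \sigma_I\le a}e^{-t^2/(8\sigma_I^2)}\lesssim(a/t)^3.$$
The final bound is trivial for $a>t/2$. The variables $\kappa_0$ and $\kappa_1$ use disjoint sets of labels, so they are conditionally independent. Therefore
$$e(z)\lesssim\mathbb E[\kappa_1(z)^3]/\theta(z)^2.\tag{10}$$

Put $K=18A+2$. Call a point $z\in S_I$ with $\theta(z)>0$ *$I$-good* if the set
$$E_I(z)=\{z'\in S_I:\ z'\text{ has height at most }z^1+3|I|,\ \ \theta(z')\ge-\sigma_I\}$$
has mass at least $K|I|^2$.

Suppose that $z$ is $I$-good, and let $h$ be the infimum of the heights in $E_I(z)$. Consider the part of $S_I$ with heights in $(h+3|I|,\,z^1-3|I|]$. By (S1), $\theta\ge-\sigma_I$ throughout this region. By (S2), its mass is at least $(K-18A)|I|^2=2|I|^2$. It therefore contains at least $N_I$ training points, except with probability at most $e^{-N_I/4}\lesssim\sigma_I^3$.

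When it does, $Y_I^-$ is an average of $N_I$ independent signs with conditional mean at least $-\sigma_I$. Since $\kappa_1\le1$ always, we obtain $\mathbb E\kappa_1^3\lesssim\sigma_I^3$. By (10),
$$e(z)\lesssim\sigma_I^3/\theta(z)^2\qquad\text{if }z\text{ is }I\text{-good}.\tag{11}$$

Let $H_I$ be the set of points of $S_I$ with $\theta>0$ that are not $I$-good. If it is nonempty, choose $z\in H_I$ whose height is within $3|I|$ of the supremum over $H_I$. Then $H_I\subseteq E_I(z)$, so
$$\mu(H_I)\le K|I|^2.\tag{12}$$

**Summation over strips** Call $I$ *flat* if $|I|=1/k$ or $\mu(S_I\cap\{|\theta|<\sigma_I\})\ge K|I|^2$. The maximal flat intervals form a partition $\mathcal J$ of $[0,1)$.

For $J\in\mathcal J$, the set $S_J\cap\{|\theta|<\sigma_J/2\}$ has mass at most $4K|J|^2$. This is trivial if $J=[0,1)$, and otherwise holds because the parent of $J$ is not flat. Since $e\le\theta$, these sets contribute at most $\sum_J2K|J|/k=2K/k$ to (9).

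Now let $z\in S_J$ satisfy $\theta(z)\ge\sigma_J/2$. We claim that $e(z)\lesssim\sigma_J$. This is immediate if $\theta(z)\le\sigma_J$. Otherwise $\sigma_J<1$, so $J$ satisfies the mass condition in the definition of flatness. By (S1), $E_J(z)$ contains $S_J\cap\{|\theta|<\sigma_J\}$. Thus $z$ is $J$-good, and (11) proves the claim.

Let $I\supseteq J$ be the largest dyadic interval such that $I=J$ or $z$ is $I$-good. By the claim and (11),
$$e(z)\lesssim\frac{\sigma_I^3}{\sigma_J^2}=\frac{|J|^2}{k|I|^3}.$$
The points with $I=[0,1)$ contribute $O(1/k)$ in total. Every other point lies in $H_{I^+}$, where $I^+$ is the parent of $I$. By (12), their contribution is at most a constant times
$$\sum_{J\in\mathcal J}\sum_{I\supseteq J}|I|^2\,\frac{|J|^2}{k|I|^3}\le\frac2k\sum_{J\in\mathcal J}|J|=\frac2k.$$
This proves (9). Since $k\asymp\sqrt n$, the theorem follows. ∎
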